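# A Second-Moment Proof of Accelerated Trace Estimation for Concave Matrix Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated funNyström++ estimates $\operatorname{tr} f(A)$ to relative error $\varepsilon$, for a psd matrix $A$ and a nonnegative increasing concave function $f$. It uses $O(\max\{t,\sqrt t/\varepsilon\})$ matrix–vector products, where $t$ is the degree of a polynomial approximation to $f$. We give a short proof of this guarantee from textbook linear algebra and one variance calculation. The main step is the inequality
$$\|f(A)-f(\widehat A)\|_F\le 4\,\big\|f(A)^{1/2}(I-\Omega\Omega^\top)f(A)^{1/2}\big\|_F ,$$
which holds for the Nyström approximation $\widehat A$ built from any test matrix $\Omega$. The proof needs no singular value bound for a random matrix and no comparison with a best low-rank approximation. It also removes the logarithmic sparsity requirement of the original analysis: one nonzero per row of $\Omega$ is enough.

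## 1 Introduction

Regularized log-determinants, kernel entropies and effective dimensions are all *spectral sums* $\operatorname{tr} f(A)=\sum_i f(\lambda_i(A))$ of a positive semidefinite (psd) matrix. When $A$ is too large to factor, the cost of estimating such a sum is measured in matrix–vector products (matvecs) with $A$.

If $t$ Lanczos steps are needed to apply $f(A)$ to a vector, then running Hutch++ (Meyer et al., 2021) on $f(A)$ costs $O(t/\varepsilon)$ matvecs. The paper *Supercharging Trace Estimation for Concave Matrix Functions* (Anonymous, 2026), which we call the source paper, lowers this to $O(\max\{t,\sqrt t/\varepsilon\})$ for nonnegative increasing concave $f$. Its algorithm reduces variance with $f(\widehat A)$, where $\widehat A$ is a single-pass Nyström approximation formed from a sparse test matrix $\Omega$.

The hard part of the analysis is to bound $\|f(A)-f(\widehat A)\|_F$, and the source paper does this in two stages. First it compares $\widehat A$ with a best low-rank approximation, using a structural error bound and Tropp's (2026) theorem on the smallest singular value of a sparse sketch. Then it transfers the comparison to $f(\widehat A)$, by constructing a transport matrix and solving a fractional knapsack problem. We show that the theorem needs neither stage.

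### 1.1 Contributions

Our proof starts from the residual $R=A-\widehat A$, which satisfies $0\preceq R\preceq A$ and $R\Omega=0$.

> *If $g$ is operator monotone and $g(0)=0$, then $g(R)$ inherits both properties: $0\preceq g(R)\preceq g(A)$ and $g(R)\Omega=0$.*

These two properties bound $\|g(R)\|_F$ in one line, and a resolvent identity shows that $\|g(A)-g(\widehat A)\|_F$ is no larger. A concave $f$ need not be operator monotone, but this costs only a constant.

> *In the Frobenius norm, $f$ can be replaced by a nonnegative combination of the functions $x/(x+\tau)$, at the price of a factor $4$.*

#### 1.1.1 Summary of results

1. **A deterministic funNyström bound.** Theorem 3.3 holds for every $\Omega$, with no rank or conditioning hypothesis.
2. **An elementary proof of the main theorem.** Theorem 3.2 follows from that bound, a variance calculation used twice, and the polynomial exactness of Lanczos quadrature. All three are proved here.
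3. **Arbitrary sparsity.** The source analysis asks for on the order of $\log k$ nonzeros in each row of the $n\times k$ matrix $\Omega$. Ours allows any number. It also covers the SASO matrices used in the source paper's software.

The algorithm and the balancing of its parameters belong to the source paper. We do not reprove its intermediate bounds in terms of spectral tails, since the main theorem does not require them.

### 1.2 Related Work

**funNyström.** Persson & Kressner (2023) introduced funNyström and funNyström++ for operator monotone functions. Persson et al. (2025) proved theorems that transfer near-optimality from $\widehat A$ to $f(\widehat A)$. For concave functions, Frobenius norm transfer theorems appear in the source paper and, with sharp constants, in Colbrook & Stepaniants (2026, Sec. 6). A transfer theorem supplies only the second stage above, and an error bound for the sparse Nyström approximation must still be proved.

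**Sketching.** Recent analyses of Nyström++ (Persson et al., 2022) with structured test matrices rely on subspace injection properties (Camaño et al., 2026; Bujanović et al., 2026). We return to an older idea, which is to bound low-rank approximation error by the error of a sketched matrix product (Drineas & Mahoney, 2005; Drineas et al., 2006). Here the product is $f(A)^{1/2}\cdot f(A)^{1/2}$, although the algorithm only sketches $A$.

**Matrix inequalities.** Lemma A.2 is a special case of an inequality of Ando (1988), and our proof of it adapts the resolvent argument in Bhatia (1997, Sec. X.1). Inequalities of this type are already used by Persson & Kressner (2023) and Persson et al. (2025). Replacing $\min\{x,\tau\}$ by $\tau x/(x+\tau)$, as in Lemma A.1, is a standard device in interpolation theory (cf. Peetre, 1968). Our contribution is to combine these tools with the identity $g(R)\Omega=0$.

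## 2 Preliminaries

Matrices are real, arithmetic is exact, and eigenvalues are listed in decreasing order. Throughout, $A\in\mathbb R^{n\times n}$ is psd, and $f$ is nonnegative, nondecreasing and concave on $[0,\lambda_{\max}(A)]$. We assume neither $f(0)=0$ nor continuity at $0$. We write $F=f(A)$.

We use three textbook facts about psd matrices $X,Y,Z$ (see Bhatia, 1997).

- **(P1)** If $X\preceq Y$, then $\operatorname{tr}(XZ)\le\operatorname{tr}(YZ)$.
- **(P2)** If $M$ is symmetric and $\|M\|_2\le1$, then $\lambda_i(MXM)\le\lambda_i(X)$ for all $i$.
- **(P3)** $\operatorname{tr}(XY)\le\sum_i\lambda_i(X)\lambda_i(Y)$ (von Neumann's trace inequality).

Call a random matrix $\Omega\in\mathbb R^{n\times k}$ *admissible* if its rows $\omega_1,\dots,\omega_n$ are independent unit vectors with $\mathbb E\,\omega_i=0$ and $\mathbb E\,\omega_i\omega_i^\top=I/k$.

The source paper's SparseStack matrix divides each row into $\zeta$ equal blocks. Each block gets one entry $\pm1/\sqrt\zeta$, with all positions and signs uniform and independent. The entries of a row are centered and uncorrelated, with variance $1/k$, so this matrix is admissible for every $\zeta\ge1$. The same holds for SASO matrices, where the $\zeta$ positions form a uniformly random subset of the row, and for matrices of independent signs scaled by $1/\sqrt k$.

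## 3 Accelerated funNyström++

We first recall the degree parameter and the algorithm from the source paper.

**Definition 3.1 (Approximation degree).** For $\eta>0$, let $t_{(\eta,f,A)}$ be the least integer $t\ge1$ for which some polynomial $p$ of degree at most $t$ satisfies
$$|f(x)-p(x)|\le\frac\eta n\,f(\lambda_{\max}(A))\qquad\text{for all }x\in[\lambda_{\min}(A),\lambda_{\max}(A)].$$

**Algorithm 1 (Accelerated funNyström++).** The parameters are positive integers $k,\ell,t$.

1. Draw an admissible $\Omega\in\mathbb R^{n\times k}$ and form $\widehat A=A\Omega(\Omega^\top A\Omega)^+\Omega^\top A$.
2. Take an eigendecomposition $\widehat A=U\Lambda U^\top$, where $U$ has $\min\{k,n\}$ orthonormal columns. Set $\widehat F=Uf(\Lambda)U^\top$.
3. Independently draw $S\in\mathbb R^{n\times\ell}$ with independent uniform $\pm1$ entries.
4. Use block Lanczos to compute an orthonormal basis $V$ for the range of $[S,AS,\dots,A^{t-1}S]$, together with $T=V^\top AV$. Set $\widehat{\operatorname{tr}}_{\rm BL}=\operatorname{tr}(S^\top Vf(T)V^\top S)$.
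5. Return $\widehat{\operatorname{tr}}=\operatorname{tr}\widehat F+\frac1\ell\widehat{\operatorname{tr}}_{\rm BL}-\frac1\ell\operatorname{tr}(S^\top\widehat FS)$.

Step 1 uses $k$ matvecs, and step 4 uses at most $\ell t$.

**Theorem 3.2 (Accelerated funNyström++).** *Let $\varepsilon>0$ and $t=t_{(\varepsilon/4,f,A)}$. If $k\ell\ge(200/\varepsilon)^2$, then Algorithm 1 returns $\widehat{\operatorname{tr}}\in(1\pm\varepsilon)\operatorname{tr}f(A)$ with probability at least $99/100$. For suitable $k$ and $\ell$, it does so using*
$$O\Big(\max\Big\{t,\ \frac{\sqrt t}{\varepsilon}\Big\}\Big)\ \text{matvecs with }A.$$

This is Theorem 3.2 of the source paper with its constants made explicit. That paper writes $t_{(\varepsilon,f,A)}$ and leaves a constant rescaling of $\varepsilon$ implicit: at that degree, its Corollary C.2 bounds the quadrature error alone by $2\varepsilon f(\lambda_{\max}(A))$. Section C.1 shows that no proof can avoid such a rescaling in general.

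The proof has three ingredients, which are established in Appendices A, B and C.

### 3.1 Ingredient 1: A deterministic funNyström bound

**Theorem 3.3 (funNyström error).** *Let $\Omega\in\mathbb R^{n\times k}$ be any matrix, and let $\widehat A=A\Omega(\Omega^\top A\Omega)^+\Omega^\top A$. Then*
$$\|f(A)-f(\widehat A)\|_F\le4\,\big\|F^{1/2}(I-\Omega\Omega^\top)F^{1/2}\big\|_F .$$

The right side contains no pseudoinverse, so its second moment is easy to bound.

### 3.2 Ingredient 2: One variance calculation

The following standard estimate (cf. Hutchinson, 1989; Kane & Nelson, 2014) applies to both $\Omega$ and $S/\sqrt\ell$.

**Lemma 3.4 (Second moment).** *If $\Omega\in\mathbb R^{n\times k}$ is admissible and $M\in\mathbb R^{n\times n}$ is fixed, then*
$$\mathbb E\Big[\big(\operatorname{tr}(M(I-\Omega\Omega^\top))\big)^2\Big]\le\frac2k\|M\|_F^2 .$$

### 3.3 Ingredient 3: Block Lanczos quadrature

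The quadrature bound is also standard (see Chen, 2024).

**Lemma 3.5 (Quadrature error).** *If $t\ge t_{(\eta,f,A)}$, then for every sign matrix $S$,*
$$\frac1\ell\big|\widehat{\operatorname{tr}}_{\rm BL}-\operatorname{tr}(S^\top FS)\big|\le2\eta\,f(\lambda_{\max}(A))\le2\eta\operatorname{tr}F .$$

### 3.4 Result: Proof of Theorem 3.2

We may assume $\operatorname{tr}F>0$, since otherwise $f\equiv0$ and the output is exact.

**The low-rank error.** Let $E=I-\Omega\Omega^\top$, and let $F=\sum_i\mu_iu_iu_i^\top$ be an eigendecomposition. Apply Theorem 3.3, and then Lemma 3.4 with $M=u_ju_i^\top$:
$$\mathbb E\|F-f(\widehat A)\|_F^2\le16\sum_{i,j}\mu_i\mu_j\,\mathbb E\big[(u_i^\top Eu_j)^2\big]\le\frac{32}{k}(\operatorname{tr}F)^2. \tag{1}$$
The algorithm uses $\widehat F=f(\widehat A)-f(0)(I-UU^\top)$. The last term vanishes if $k\ge n$. If $k<n$, its Frobenius norm is at most $f(0)\sqrt n\le\operatorname{tr}F/\sqrt n\le\operatorname{tr}F/\sqrt k$. By the triangle inequality in $L^2$,
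$$\mathbb E\|F-\widehat F\|_F^2\le\frac{(\sqrt{32}+1)^2}{k}(\operatorname{tr}F)^2\le\frac{50}k(\operatorname{tr}F)^2 .$$

**The estimation error.** By the definition of $\widehat{\operatorname{tr}}$,
$$\operatorname{tr}F-\widehat{\operatorname{tr}}=\underbrace{\operatorname{tr}\big((F-\widehat F)(I-SS^\top/\ell)\big)}_{Z}+\frac1\ell\Big(\operatorname{tr}(S^\top FS)-\widehat{\operatorname{tr}}_{\rm BL}\Big).$$
Lemma 3.5 bounds the absolute value of the second term by $\frac\varepsilon2\operatorname{tr}F$. For the first, condition on $\Omega$ and apply Lemma 3.4 to $S/\sqrt\ell$:
$$\mathbb E Z^2\le\frac2\ell\,\mathbb E\|F-\widehat F\|_F^2\le\frac{100}{k\ell}(\operatorname{tr}F)^2 .$$
By Markov's inequality, $|Z|>\frac\varepsilon2\operatorname{tr}F$ has probability at most $400/(k\ell\varepsilon^2)\le1/100$.

**The cost.** Choose $k=\lceil200\sqrt t/\varepsilon\rceil$ and $\ell=\lceil200/(\varepsilon\sqrt t)\rceil$. Then $k\ell\ge(200/\varepsilon)^2$, and the number of matvecs is at most
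$$k+\ell t\le\frac{400\sqrt t}{\varepsilon}+t+1 .$$
For a SparseStack with sparsity $\zeta\le k$, round $k$ up to a multiple of $\zeta$, which at most doubles it. ∎

## 4 Conclusion

The accelerated rate follows from two deterministic properties of the Nyström residual and the second moment of $I-\Omega\Omega^\top$. The test matrix need not be injective on the dominant eigenspace of $A$. A very sparse sketch may lose some dominant directions, but (1) shows that the loss is small enough for trace estimation.

## References

T. Ando. Comparison of norms $|||f(A)-f(B)|||$ and $|||f(|A-B|)|||$. *Mathematische Zeitschrift*, 197:403–409, 1988.

Anonymous. Supercharging trace estimation for concave matrix functions. Submitted to ICLR 2027, 2026.

R. Bhatia. *Matrix Analysis*. Springer, 1997.

Z. Bujanović, D. Kressner, and H. Olić. Stochastic trace estimation with tensor train random vectors. arXiv:2606.15679, 2026.

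C. Camaño, E. N. Epperly, R. A. Meyer, and J. A. Tropp. Linear algebra at exponential scale via tensor network dimension reduction. arXiv:2606.15350, 2026.

T. Chen. The Lanczos algorithm for matrix functions: A handbook for scientists. arXiv:2410.11090, 2024.

M. J. Colbrook and G. Stepaniants. Numerical linear algebra, explained: Twenty problem resolutions. arXiv:2611.40370, 2026.

P. Drineas, R. Kannan, and M. W. Mahoney. Fast Monte Carlo algorithms for matrices II: Computing a low-rank approximation to a matrix. *SIAM Journal on Computing*, 36(1):158–183, 2006.

P. Drineas and M. W. Mahoney. On the Nyström method for approximating a Gram matrix for improved kernel-based learning. *Journal of Machine Learning Research*, 6:2153–2175, 2005.

M. F. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Communications in Statistics – Simulation and Computation*, 18(3):1059–1076, 1989.

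D. M. Kane and J. Nelson. Sparser Johnson–Lindenstrauss transforms. *Journal of the ACM*, 61(1), 2014.

R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff. Hutch++: Optimal stochastic trace estimation. In *Symposium on Simplicity in Algorithms*, pp. 142–155, 2021.

J. Peetre. On interpolation functions II. *Acta Scientiarum Mathematicarum (Szeged)*, 29:91–92, 1968.

D. Persson, A. Cortinovis, and D. Kressner. Improved variants of the Hutch++ algorithm for trace estimation. *SIAM Journal on Matrix Analysis and Applications*, 43(3):1162–1185, 2022.

D. Persson and D. Kressner. Randomized low-rank approximation of monotone matrix functions. *SIAM Journal on Matrix Analysis and Applications*, 44(2):894–918, 2023.

D. Persson, R. A. Meyer, and C. Musco. Algorithm-agnostic low-rank approximation of operator monotone matrix functions. *SIAM Journal on Matrix Analysis and Applications*, 46(1):1–21, 2025.

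J. A. Tropp. Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix. *Communications of the American Mathematical Society*, 2026.

## A Proof of Theorem 3.3

For $\tau>0$, let $r_\tau(x)=x/(x+\tau)$. A *ridge sum* is a finite sum $g=\sum_jc_jr_{\tau_j}$ with all $c_j\ge0$. It is nonnegative on $[0,\infty)$ and has $g(0)=0$. We need two lemmas about ridge sums.

**Lemma A.1 (Smoothing).** *If $0\preceq B\preceq A$, then there is a ridge sum $g$ with*
$$g(A)\preceq f(A)\qquad\text{and}\qquad\|f(A)-f(B)\|_F\le4\|g(A)-g(B)\|_F .$$

**Lemma A.2 (Ando's inequality for ridge sums).** *If $g$ is a ridge sum and $B,C$ are psd, then*
$$g(B)\preceq g(B+C)\qquad\text{and}\qquad\|g(B+C)-g(B)\|_F\le\|g(C)\|_F .$$

*Proof of Theorem 3.3.* Let $P$ be the orthogonal projector onto the range of $A^{1/2}\Omega$. Then $\widehat A=A^{1/2}PA^{1/2}$ and $R:=A-\widehat A=A^{1/2}(I-P)A^{1/2}$. Both matrices are psd, and $R\Omega=0$.

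Take $g$ from Lemma A.1 with $B=\widehat A$, and put $X=g(R)$. Since $A=\widehat A+R$, the two lemmas give
$$\|f(A)-f(\widehat A)\|_F\le4\|X\|_F\qquad\text{and}\qquad0\preceq X\preceq g(A)\preceq F .$$
Because $g(0)=0$ and $R\Omega=0$, we have $X\Omega=0$. Hence $X=EXE$ for $E=I-\Omega\Omega^\top$. Two applications of (P1) give
$$\|X\|_F^2=\operatorname{tr}(X\,EXE)\le\operatorname{tr}(F\,EXE)=\operatorname{tr}(X\,EFE)\le\operatorname{tr}(F\,EFE)=\|F^{1/2}EF^{1/2}\|_F^2 .\qquad∎$$

### A.1 Proof of Lemma A.1

Let the nodes $0=\tau_0<\tau_1<\dots<\tau_m$ consist of $0$ and the eigenvalues of $A$ and $B$. Let $s_j$ be the slope of the chord of $f$ over $[\tau_{j-1},\tau_j]$, and set $s_{m+1}=0$. Since $f$ is concave and nondecreasing, $w_j:=s_j-s_{j+1}\ge0$. At every node $x$,
$$f(x)=f(0)+\sum_{j=1}^m w_j\min\{x,\tau_j\},$$
because the right side has slope $s_i$ on $[\tau_{i-1},\tau_i]$. Define
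$$g(x)=\sum_{j=1}^m w_j\,\frac{\tau_jx}{x+\tau_j}.$$
Since $\tau x/(x+\tau)\le\min\{x,\tau\}$ and $f(0)\ge 0$, we have $g\le f$ at the nodes. Thus $g(A)\preceq f(A)$.

The derivative of $\tau x/(x+\tau)$ is $\tau^2/(x+\tau)^2$, which is positive everywhere and at least $1/4$ on $[0,\tau]$. Therefore
$$0\le f(a)-f(b)\le4\big(g(a)-g(b)\big)\qquad\text{for all nodes }a\ge b .$$
Finally, let $(a_i,u_i)$ and $(b_j,v_j)$ be orthonormal eigenpairs of $A$ and $B$. Any function $h$ satisfies $u_i^\top(h(A)-h(B))v_j=(h(a_i)-h(b_j))\,u_i^\top v_j$, so
$$\|h(A)-h(B)\|_F^2=\sum_{i,j}\big(h(a_i)-h(b_j)\big)^2(u_i^\top v_j)^2 .$$
Compare the cases $h=f$ and $h=g$ term by term. ∎

### A.2 Proof of Lemma A.2

Fix $\tau>0$ and let $M=(I+B/\tau)^{-1/2}$, so that $\|M\|_2\le1$. Since $r_\tau(x)=1-(1+x/\tau)^{-1}$,
$$D_\tau:=r_\tau(B+C)-r_\tau(B)=M^2-M(I+MCM/\tau)^{-1}M=M\,r_\tau(MCM)\,M\succeq0 .$$
The first claim follows because $g(B+C)-g(B)=\sum_jc_jD_{\tau_j}$.

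As $r_\tau$ is increasing, two applications of (P2) give
$$\lambda_i(D_\tau)\le r_\tau(\lambda_i(MCM))\le r_\tau(\lambda_i(C)).$$
By (P3),
$$\Big\|\sum_jc_jD_{\tau_j}\Big\|_F^2=\sum_{j,j'}c_jc_{j'}\operatorname{tr}(D_{\tau_j}D_{\tau_{j'}})\le\sum_i\Big(\sum_jc_jr_{\tau_j}(\lambda_i(C))\Big)^2=\|g(C)\|_F^2 .\qquad∎$$

## B Proof of Lemma 3.4

The rows of $\Omega$ are unit vectors, so $I-\Omega\Omega^\top$ has zero diagonal and
$$\operatorname{tr}(M(I-\Omega\Omega^\top))=-\sum_{i<j}(M_{ij}+M_{ji})\,\omega_i^\top\omega_j .$$
Each $\omega_i^\top\omega_j$ has second moment $\operatorname{tr}((I/k)^2)=1/k$. A product of two distinct terms has mean zero, because some row appears in it exactly once. The second moment of the sum is therefore
$$\frac1k\sum_{i<j}(M_{ij}+M_{ji})^2\le\frac2k\|M\|_F^2.\qquad∎$$

## C Proof of Lemma 3.5

For $1\le j\le t$ we have $A^{j-1}S=VV^\top A^{j-1}S$, and hence $V^\top A^jS=T\,V^\top A^{j-1}S$. By induction, $V^\top A^jS=T^jV^\top S$ for $0\le j\le t$. Since $S^\top VV^\top=S^\top$, the polynomial $p$ from Definition 3.1 satisfies $S^\top p(A)S=S^\top Vp(T)V^\top S$.

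The eigenvalues of $T$ lie in $[\lambda_{\min}(A),\lambda_{\max}(A)]$, and $\|V^\top S\|_F^2=\|S\|_F^2=n\ell$. Thus
$$\big|\widehat{\operatorname{tr}}_{\rm BL}-\operatorname{tr}(S^\top FS)\big|\le n\ell\big(\|(f-p)(T)\|_2+\|(f-p)(A)\|_2\big)\le2\ell\eta\,f(\lambda_{\max}(A)).$$
Finally, $f(\lambda_{\max}(A))\le\operatorname{tr}F$ because $f\ge0$. ∎

### C.1 The constant in the polynomial tolerance

This section is not part of the proof of Theorem 3.2. It explains the tolerance $\varepsilon/4$ in the statement.

If $\operatorname{tr}F\ge4f(\lambda_{\max}(A))$, then Lemma 3.5 shows that our proof works unchanged with $t=t_{(\varepsilon,f,A)}$. In general, the constant cannot be moved from the tolerance into the $O(\cdot)$.

**Proposition C.1.** *For every $\varepsilon>0$ and integer $m\ge1$, there are $A$ and $f$ with $t_{(\varepsilon,f,A)}=1$ and the following property. For all $k,\ell,t\le m$, Algorithm 1 with a SparseStack returns more than $(1+\varepsilon)\operatorname{tr}f(A)$ with probability at least $1/2$.*

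*Proof.* Let $0<\delta<1/m$. Let $A$ be diagonal, with first entry $1$, then $q$ copies of each of $\delta,2\delta,\dots,m\delta$, and then zeros. Let $f(0)=0$ and $f(x)=x+2\varepsilon/n$ for $x>0$. The polynomial $x+\varepsilon/n$ shows that $t_{(\varepsilon,f,A)}=1$.

Let $S_i$ be the $q\times\ell$ block of $S$ belonging to the eigenvalue $i\delta$. Fix $q$ so large that, for every $\ell\le m$, all the $S_i$ have full column rank with probability at least $3/4$. On this event, suppose $\sum_{j<t}A^jSy_j\in\ker A$. Then the vector polynomial $\sum_{j<t}x^jy_j$ vanishes at $m\ge t$ points, so every $y_j$ is zero. Hence $T\succ0$, and
$$\tfrac1\ell\widehat{\operatorname{tr}}_{\rm BL}=\tfrac1\ell\operatorname{tr}(S^\top AS)+2\varepsilon=\operatorname{tr}A+2\varepsilon .$$

Since $A$ is diagonal, the other two terms of the output sum to $\operatorname{tr}((\widehat F-A)(I-SS^\top/\ell))$. Also,
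$$\|\widehat F-A\|_F\le\|\widehat A-A\|_F+2\varepsilon\sqrt m/n .$$
Every SparseStack has a column $z$ with $z_1\ne0$, and $Azz^\top A/(z^\top Az)\preceq\widehat A\preceq A$. Both bounds tend to $e_1e_1^\top$ as $\delta\to0$. So $\|\widehat A-A\|_F\to0$, uniformly over the finitely many possible $\Omega$.

Now take $n$ large and then $\delta$ small. By Lemma 3.4, the output is as close as we like to $1+2\varepsilon$ with probability at least $1/2$. Meanwhile, $\operatorname{tr}f(A)=\operatorname{tr}A+2\varepsilon(1+mq)/n$ is as close as we like to $1$. ∎

The jump of $f$ at $0$ is inessential. There are finitely many outcomes $(\Omega,S)$, so the conclusion also holds for $f(x)=x+(2\varepsilon/n)x^\alpha$ with $\alpha>0$ sufficiently small.
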